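# The Price of Inverse-Variance Gains in Quantized Consensus-Plus-Innovations Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a consensus-plus-innovations estimator, it is natural to weight each sensor by its inverse variance. Barzegaran and Jafarkhani bound the steady-state error of such an estimator over delayed and quantized links, and they optimize the network with this gain profile fixed. We determine how far other gains can lower their bound. For $N$ agents with bounded degrees and a bounded ratio between quantizer steps, the best inverse-variance design loses a factor of at most order $N^{1/4}$. The loss is at most of order $N^{3/16}$ for identical sensors, $(\log N)^{1/3}$ on square grids, and constant on lines. Arbitrarily large networks attain each order. The $N^{1/4}$ loss can also occur in the realized error, with Gaussian noise and a rounding quantizer of unlimited range. We then show that the loss is avoidable. On every connected graph, and for a given consensus gain, a polynomial-time algorithm selects innovation gains that minimize the sum of the noise and communication terms within a factor $2+\eta$, for any $\eta>0$.

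## I. Introduction

A multi-agent system can estimate an unknown state more accurately than any of its sensors. In a consensus-plus-innovations estimator [2], each agent moves toward the estimates of its neighbors and toward its own measurement. With constant gains and finite-rate links, the innovation term has two effects. It removes accumulated quantization error, and it injects local measurement noise.

Barzegaran and Jafarkhani [1] combine both effects in a computable bound $\epsilon_{\rm tot}$ on the error of the worst agent. They use this bound to select the graph, the link rates, and the consensus gain. Their innovation gains are proportional to the inverse variances. They show that this profile minimizes one term of the bound and observe that it can enlarge another. The size of the resulting loss is not determined.

Inverse-variance weights are optimal when a single fused value is evaluated, as in consensus fusion [3] and in models of the wisdom of crowds [4]. Deterministic quantization has been analyzed for consensus without innovations [5], [6]. The lossless estimator is a Friedkin–Johnsen model [7], whose gains have been optimized for given opinions [8], [9]. Node-dependent weights have also been designed for graph signal denoising [10]. To our knowledge, no earlier work quantifies the loss of the inverse-variance profile under link errors, or gives a constant-factor gain design for the worst-agent error. Table I summarizes the comparison.

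The contributions are as follows.

- The loss of the best inverse-variance design is bounded for general graphs, identical sensors, square grids, and lines (Theorem 1).
- The dependence on $N$ in each bound is shown to be tight when degrees and ratios of quantizer steps are bounded (Theorem 2).
- The $N^{1/4}$ loss is established for the realized error of a rounding quantizer of unlimited range. It therefore cannot be removed by a sharper analysis (Theorem 3).
- On any fixed connected graph, constant-factor algorithms are given for the gains alone, and for the gains together with resolutions from an integer interval (Theorem 4 and Corollary 1).

**Table I. Related work.**

| Approach | Error measured at | Gain profile | Relation to the best gains |
|---|---|---|---|
| Lossless fusion [3], [4] | One fused value | Inverse variance | Optimal |
| Network configuration [1] | Worst agent | Inverse variance | Not quantified |
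| Section III | Worst agent | Inverse variance | Tight order of the loss |
| Section IV | Worst agent | Designed | Constant factor |

Section II states the problem, Section III determines the loss, and Section IV designs the gains. Section V concludes. All proofs are in the appendix.

*Notation:* Inequalities between vectors, and products of vectors such as $\gamma\sigma$, are entrywise. The all-ones vector is $\mathbf 1$, and $e_n$ is a coordinate vector. We write ${\rm rms}(Y)=(\mathbb EY^2)^{1/2}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. Problem Statement

We use the model of [1] with a scalar state $p^\star$. There are $N\ge3$ agents on a connected undirected graph with Laplacian $L$ and degree vector $d$. Agent $n$ measures $\tilde p_n=p^\star+v_n$. The $v_n$ are independent, with mean zero and variances $\sigma_n^2>0$. The estimates follow

$$
\hat p_n[k+1]=(1-\alpha d_n-\beta_n)\hat p_n[k]+\alpha\sum_{m\sim n}q_{nm}[k]+\beta_n\tilde p_n. \tag{1}
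$$

The received messages satisfy

$$
\big|q_{nm}[k]-\hat p_m[k-\tau_{nm}]\big|\le\delta_{nm}:=c\,2^{-b_{nm}}, \tag{2}
$$

where $\tau_{nm}\le\tau_{\max}$ is the delay and $b_{nm}=b_{mn}$ is the resolution. Unless stated otherwise, $\hat p_n[k]=\tilde p_n$ for $k\le0$. The realized error is

$$
E_{\rm tot}=\max_n\limsup_{k\to\infty}{\rm rms}(\hat p_n[k]-p^\star).
$$

**Assumption 1 (Admissible gains).** We have $\alpha>0$, and $\beta_n>0$ and $\alpha d_n+\beta_n\le1$ for all $n$.

Define the normalized gains $\gamma_n=\beta_n/\alpha$, the loads $w_n=\sum_{m\sim n}\delta_{nm}$, and

$$
\Gamma={\rm diag}(\gamma),\qquad G=G_\gamma=(L+\Gamma)^{-1},\qquad H=G\Gamma .
$$

Every positive $\gamma$ is admissible for small enough $\alpha$. The quantities below extend continuously to nonzero $\gamma\ge0$. We call any such $\gamma$ a *gain vector*. Allowing zero entries does not change any infimum.

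The lossless estimator converges to $p^\circ=H\tilde p$. With $\bar x=Gw$, Lemma 2 of [1] and the first step in the proof of its Theorem 1 give

$$
\limsup_{k\to\infty}{\rm rms}(\hat p_n[k]-p_n^\circ)\le\bar x_n. \tag{3}
$$

That argument applies to every square-integrable initial history. Let $\bar p^\circ$ be the average of $p^\circ$, and let $p_\gamma=\gamma^\top\tilde p/\mathbf 1^\top\gamma$. Theorem 1 of [1] states that $E_{\rm tot}\le\epsilon_{\rm tot}(\gamma)$, where

$$
\begin{aligned}
\epsilon_{\rm tot}(\gamma)={}&\max_n\Big[{\rm rms}(p_n^\circ-\bar p^\circ)+\big(1-\tfrac2N\big)\bar x_n\Big]\\
&+{\rm rms}(\bar p^\circ-p_\gamma)+{\rm rms}(p_\gamma-p^\star)+\tfrac2N\textstyle\sum_m\bar x_m .
\end{aligned} \tag{4}
$$

Let $\mu_n=\sigma_n^{-2}$. As the consensus gain and the innovation scale of [1] vary, the inverse-variance designs are exactly $\gamma=\theta\mu$ with $\theta>0$. The *price of inverse-variance gains* is

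$$
P=\frac{\inf_{\theta>0}\epsilon_{\rm tot}(\theta\mu)}{\inf_\gamma\epsilon_{\rm tot}(\gamma)} .
$$

We express our bounds through

$$
\delta=\min_{n\sim m}\delta_{nm},\qquad \chi=\max_n w_n/\delta .
$$

If all links have the same resolution, $\chi$ is the maximum degree. More generally, $\chi$ is bounded when the degrees are bounded and the resolutions come from a fixed finite set.

## III. Price of Inverse-Variance Gains

We first reduce (4) to a noise term and a communication term:

$$
V(\gamma)=\max_n\Big(\sum_mH_{nm}^2\sigma_m^2\Big)^{1/2},\qquad X(\gamma)=\|Gw\|_\infty .
$$

**Lemma 1 (Two-term form).** For admissible gains,

$$
\max\{V,X\}\le\epsilon_{\rm tot}\le5V+3X,\qquad |E_{\rm tot}-V|\le X .
$$

Moreover, some link errors satisfying (2) give $E_{\rm tot}\ge\max\{V,X\}$.

Thus $\epsilon_{\rm tot}$, the sum $V+X$, and the worst realized error under (2) agree within absolute factors. Theorems 1 and 2 apply to all three.

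### A. Upper Bounds

The next lemma compares the inverse-variance designs with an arbitrary competitor. Write $\|u\|_\mu^2=\sum_m\mu_mu_m^2$.

**Lemma 2 (Comparison).** Let $\gamma^*$ be a gain vector with associated quantities $G^*,V^*,X^*$. Let $M$ be the largest entry of $G^*$. For every $\theta>0$,

$$
X(\theta\mu)\le2X^*+(V^*)^2\,\mathbf 1^\top w/\theta, \tag{5}
$$

$$
V(\theta\mu)^2\le(V^*)^2+2\theta M, \tag{6}
$$

$$
V(\theta\mu)\le V^*+\theta\max_n\|G^*e_n\|_\mu . \tag{7}
$$

A large $\theta$ matches the communication term of the competitor, and a small $\theta$ matches its noise term. The price measures the conflict between these two requirements.

**Theorem 1 (Upper bounds).** For every connected network, the following statements hold.

- (a) $P=O(\chi^{1/3}N^{1/4})$.
- (b) If all variances are equal, $P=O(\chi^{1/2}N^{3/16})$.
- (c) If the graph is a square grid, $P=O((\chi\log N)^{1/3})$.
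- (d) If the graph is a line, $P=O(\chi^{1/3})$.

Statement (d) supports the inverse-variance profile on lines with comparable resolutions. A line is the initial topology in the experiments of [1].

### B. Matching Networks

Let $\ell$ be a large even integer. Take a 3-regular graph on $\ell^4$ agents whose Laplacian $L_c$ has second-smallest eigenvalue at least $1/10$. Such graphs exist by [13]. We call this graph the *core*. Attach a path $1,2,\dots,\ell$, the *tail*, by joining Agent $\ell$ to a core agent $a$. Then $N=\ell^4+\ell$.

Every link has $\delta_{nm}=\ell^{-2}$, and every core sensor has $\sigma_n=\ell^2$. We use two choices for the tail.

- **Network A:** $\sigma_1=\ell$, $\sigma_2\ge\ell^4$, and $\sigma_3=\dots=\sigma_\ell=\ell^4$.
- **Network B:** $\sigma_1=\dots=\sigma_\ell=\ell^2$, so all sensors are identical.

**Theorem 2 (Lower bounds).** The following statements hold.

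- (a) Network A has $\chi=4$ and $P=\Omega(N^{1/4})$.
- (b) Network B has $\chi=4$ and $P=\Omega(N^{3/16})$.
- (c) Every large square grid admits variances and a common quantizer with $P=\Omega((\log N)^{1/3})$.
- (d) There are three-agent lines with arbitrarily large $\chi$ and $P=\Omega(\chi^{1/3})$.

In (a) and (b), the loss remains if the inverse-variance design may use any connected spanning subgraph.

In Network A, Agent 1 has the best sensor, but this sensor is much worse than the pooled core. A large $\theta$ keeps Agent 1 near its own measurement. A small $\theta$ lets link errors accumulate in the core. The better design switches off the innovations on the tail.

Suppose that this graph is the set of feasible links and that one resolution is available. By the last statement of Theorem 2, even an exact solution of the design problem of [1] then loses a factor of order $N^{1/4}$.

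### C. Realized Error

The experiments of [1] find that $\epsilon_{\rm tot}$ is conservative, because rounding errors partly cancel. The next theorem shows that cancellation does not remove the loss.

**Theorem 3 (Rounding quantizer).** Consider Network A with large $\ell$ and Gaussian noise. Let every link round to the nearest multiple of $2\delta$, without a range limit. Assume one of the following.

- (i) The initial history is deterministic and at most $p^\star-\ell$.
- (ii) Each agent starts from its own measurement, as in [1], and $\sigma_2$ is sufficiently large in terms of $\ell$ and $\tau_{\max}$.

Then, for every $p^\star$ and all delays up to $\tau_{\max}$, every admissible inverse-variance design has $E_{\rm tot}=\Omega(N^{1/4})$. Another admissible design has $E_{\rm tot}=O(1)$.

The proof constructs quantizer levels, well below $p^\star$ on average, that the estimates cannot cross. They are obtained from the Riemann–Roch theory of graphs of Baker and Norine [11]. Related stalled states of quantized consensus appear in [6], and a connection between pinning and sandpiles is known in physics [12].

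*Remark 1.* In (ii), Sensor 2 serves only to displace the early estimates. The variance required by our proof is exponentially large. Under (i), all parameters can be polynomial in $N$.

## IV. Gain Design

We now fix the graph and minimize $F=V+X$ over the gains. By Lemma 1, $F$ is itself a bound on $E_{\rm tot}$. Fix $\alpha<1/\max_nd_n$ and define the box

$$
\mathcal K=\prod_n[0,\bar\gamma_n],\qquad \bar\gamma_n=1/\alpha-d_n .
$$

It contains the normalized gains of every admissible design whose consensus gain is at least $\alpha$.

Evaluating one gain vector yields linear constraints on all gain vectors with small error.

**Lemma 3 (Linear cuts).** Let $\gamma,\gamma'$ be gain vectors, let $g=G_\gamma e_n$, and let $s\ge0$ be a Euclidean unit vector. Then

$$
g^\top(\gamma'\sigma s)\le V(\gamma')\,(1+g^\top\gamma'),\qquad
g^\top w\le X(\gamma')\,(1+g^\top\gamma'). \tag{8}
$$

Consequently, if $\gamma$ is a convex combination of gain vectors $\gamma^i$, then $V(\gamma)\le2\max_iV(\gamma^i)$ and $X(\gamma)\le2\max_iX(\gamma^i)$.

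Both terms are therefore quasiconvex within a factor of two, whatever the degrees, variances, and resolutions. This allows the use of the ellipsoid method [14]. Let $\Lambda\ge2$ be such that all $\sigma_n$, $w_n$, and $\bar\gamma_n$ lie in $[1/\Lambda,\Lambda]$. For $\eta\in(0,1)$, put $\eta'=\eta/20$.

**Algorithm 1 (Gain selection).** Consider all pairs of targets $\bar V,\bar X$ that are integer powers of $1+\eta'$ in $[\eta'/(\Lambda\sqrt N),\,4\Lambda^2]$. For each pair, start from the smallest ellipsoid containing $\mathcal K$. Perform up to $O(N^2\log(N\Lambda/\eta))$ ellipsoid steps, treating the center $\gamma$ as follows.

1. If $\gamma$ is not in the interior of $\mathcal K$, cut with a facet of $\mathcal K$.
2. Otherwise, if $V(\gamma)>2\bar V$, let Agent $n$ attain $V(\gamma)$. Set $g=G_\gamma e_n$ and $s=g\gamma\sigma/V(\gamma)$. Cut with $g^\top(\gamma'\sigma s)\le\bar V(1+g^\top\gamma')$.
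3. Otherwise, if $X(\gamma)>2\bar X$, let Agent $n$ attain $X(\gamma)$. Set $g=G_\gamma e_n$. Cut with $g^\top w\le\bar X(1+g^\top\gamma')$.
4. Otherwise, record $\gamma$ and go to the next pair.

Return the recorded vector with the smallest $F$.

**Theorem 4 (Near-optimal gains).** On every connected network, Algorithm 1 returns gains that are admissible with the given $\alpha$ and satisfy

$$
F(\gamma)\le(2+\eta)\inf_{\mathcal K}F .
$$

By Lemma 1, these gains also minimize $\epsilon_{\rm tot}$ over $\mathcal K$ within a factor $10(2+\eta)$. The same cuts can allocate the link rates.

**Corollary 1 (Gains and rates).** Fix the graph and $\alpha$. Let the resolutions range over an interval of integers, subject to feasible integer budgets on their sum at each agent and over the network. Gains in $\mathcal K$ and feasible resolutions that jointly minimize $F$ within a factor $4+\eta$ can be found in polynomial time.

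*Complexity:* Each ellipsoid step costs $O(N^3)$ operations in Algorithm 1. For both results, the number of real arithmetic operations is polynomial in $N$, $1/\eta$, and $\log\Lambda$. In Corollary 1, $\Lambda$ must cover the loads of all allowed resolutions.

## V. Conclusion

For bounded $\chi$, freeing the gain profile improves the bound of [1] by a factor of order $N^{1/4}$ in the worst case. The worst-case factor has order $N^{3/16}$ even when all sensors are identical. The first loss can occur in the realized error of a rounding quantizer. On a fixed graph, near-optimal gains can be computed in polynomial time.

The upper bounds concern $\epsilon_{\rm tot}$ and the worst-case error under (2). We do not prove them for the realized error of a particular quantizer. It also remains open whether the factor two in Theorem 4 can be reduced, and whether a constant factor is achievable when the topology is designed as well.

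## Appendix

### Basic Identities

For a gain vector $\gamma$, the matrix $L+\Gamma$ is positive definite with nonpositive off-diagonal entries. Hence $G$ is symmetric and nonnegative. Since $(L+\Gamma)\mathbf 1=\gamma$, we have $G\gamma=\mathbf 1$. Therefore $H$ is stochastic, and

$$
\gamma^\top Gf=\mathbf 1^\top f,\qquad
\frac{\mathbf 1^\top w}{\mathbf 1^\top\gamma}\le X(\gamma)\le\max_n\frac{w_n}{\gamma_n}. \tag{9}
$$

The Cauchy–Schwarz inequality gives, for every $f\ne0$,

$$
G_{nn}\ge\frac{f_n^2}{f^\top(L+\Gamma)f},\qquad\text{and in particular}\quad G_{nn}\ge\frac1{d_n+\gamma_n}. \tag{10}
$$

It also gives

$$
V(\gamma)=\max_{s\ge0,\ \|s\|_2=1}\|G(\gamma\sigma s)\|_\infty . \tag{11}
$$

In addition, $V\ge\sigma_nH_{nn}=\sigma_n\gamma_nG_{nn}$ for every $n$, and $V\ge\min_n\sigma_n/\sqrt N$.

Finally, if $\rho\ge1$, $\gamma'\ge\gamma/\rho$, and $f\ge0$, then

$$
\|G_{\gamma'}f\|_\infty\le\rho\,\|G_\gamma f\|_\infty . \tag{12}
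$$

To see this, let $u=G_\gamma f$ and $u'=u+(\rho-1)\|u\|_\infty\mathbf 1\ge\rho u$. Then $Lu'+\gamma'u'\ge Lu+\gamma u=f$, so $G_{\gamma'}f\le u'$.

### Proof of Lemma 1

Let $V_n={\rm rms}(p_n^\circ-p^\star)$, so that $V=\max_nV_n$. The triangle inequality in (4) gives $\epsilon_{\rm tot}\ge V_n+\bar x_n$ for every $n$.

By (9), $p_\gamma$ is a convex combination of the $p_n^\circ$, as is $\bar p^\circ$. Both therefore have error at most $V$. The three rms terms in (4) are thus at most $2V$, $2V$, and $V$. The other terms sum to at most $3X$.

The inequality $|E_{\rm tot}-V|\le X$ follows from (3). If every link error equals $+\delta_{nm}$, then $\hat p[k]-\bar x$ follows the lossless recursion. In this case $E_{\rm tot}^2=\max_n(V_n^2+\bar x_n^2)$. ∎

### Proof of Lemma 2

Let $f\ge0$, $u=G_{\theta\mu}f$, and $U=\|u\|_\infty$. Then

$$
u=G^*f+G^*\big((\gamma^*-\theta\mu)u\big)\le G^*f+H^*u . \tag{13}
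$$

By Cauchy–Schwarz, $H^*y\le V^*\|y\|_\mu\mathbf 1$ for every vector $y$. By (9), $\|u\|_\mu^2\le U\,\mathbf 1^\top f/\theta$. Hence

$$
U\le\|G^*f\|_\infty+V^*\sqrt{U\,\mathbf 1^\top f/\theta}\le\|G^*f\|_\infty+\frac U2+\frac{(V^*)^2\,\mathbf 1^\top f}{2\theta}.
$$

Taking $f=w$ gives (5).

For $f=e_n$, the noise term of Agent $n$ is $V_n=\theta\|u\|_\mu$, and $\theta\mu^\top u=1$. Thus $V_n^2\le\theta U$, which gives (6). Taking the inner product of (13) with $\theta^2\mu u$ yields

$$
V_n^2\le\theta V_n\|G^*e_n\|_\mu+V^*V_n ,
$$

which gives (7). ∎

### Proof of Theorem 1

Fix a positive competitor $\gamma^*$. Scaling all $\sigma_n$ and $\delta_{nm}$ by one factor changes neither $P$ nor $\chi$. We may therefore assume $\max\{V^*,X^*\}=1$. By Lemma 1, it suffices to find $\theta$ for which $V(\theta\mu)$ and $X(\theta\mu)$ have the claimed order. Put $T=1/\delta$. Then

$$
d\le\chi\mathbf 1,\qquad w\le(\chi/T)\mathbf 1,\qquad G^*d\le T\mathbf 1 . \tag{14}
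$$

If all $\sigma_m\le2$, then $V\le2$ for all gains, and $X(\theta\mu)\to0$ as $\theta\to\infty$. We thus assume that some $\sigma_m>2$. By (10) and $V^*\le1$, we have $\gamma_m^*/(d_m+\gamma_m^*)\le1/\sigma_m$. Hence

$$
\gamma_m^*\le2d_m/\sigma_m\quad\text{whenever }\sigma_m\ge2 . \tag{15}
$$

For such an agent, (10) and (14) give $T\ge d_m/(d_m+\gamma_m^*)\ge1/2$.

*Entries of $G^*$:* Let $g=G^*e_n$, so that $\mathbf 1^\top g\le T$. Let $R_{ij}$ denote effective resistance, and let $R$ be its maximum. We claim that $g_i-g_j\le R_{ij}$.

Suppose $t=g_i-g_j>0$, and let $f_m=\min\{(g_m-g_j)_+,t\}$. Comparing differences across each link gives

$$
f^\top Lf\le f^\top Lg=f_n-f^\top(\gamma^*g)\le t .
$$

The Dirichlet principle gives $t^2\le R_{ij}f^\top Lf$, which proves the claim.

Resistance is at most graph distance. For every $j\le N$, at least $j$ agents lie within distance $j-1$ of a maximizer of $g$. Hence $\max g\le T/j+j-1$. We take $j=\min\{N,\lceil\sqrt T\rceil\}$. We also have $\min g\le T/N$. These two observations give

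$$
M\le2\sqrt T+T/N,\qquad M\le R+T/N . \tag{16}
$$

*Choice of scale:* Suppose that $\theta_0$ and $\rho\ge1$ satisfy

$$
X(\theta_0\mu)\le6,\qquad \theta_0M=O(\rho^3). \tag{17}
$$

At $\theta=\theta_0/\rho$, we then have $X\le6\rho$ by (12) and $V=O(\rho)$ by (6). We verify (17) in cases (a), (c), and (d).

(a) Let $u=G_{\theta\mu}w$ and $U=\|u\|_\infty$. We use the equality in (13) and split the agents into two groups.

If $\sigma_m\ge2$, then (15) gives

$$
\gamma_m^*-\theta\mu_m\le\frac{2d_m}{\sigma_m}-\frac{\theta}{\sigma_m^2}\le\frac{d_m^2}{\theta}.
$$

By (14), these agents contribute at most $\chi TU/\theta$.

If $\sigma_m<2$, then $\theta u_m/4\le\theta\mu_mu_m\le w_m+d_mU$. Since $H^*$ is stochastic, these agents contribute at most $4\chi(1/T+U)/\theta$. Therefore

$$
U\le1+\frac{4\chi}{T\theta}+\frac{\chi(T+4)}{\theta}\,U .
$$

Since $T\ge1/2$, the choice $\theta=18\chi T$ gives $U\le4$. By (5), the choice $\theta=18\chi N/T$ gives $U\le3$. Thus $\theta_0=18\chi\min\{T,N/T\}$ satisfies the first condition in (17). By (16),

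$$
\theta_0M\le18\chi\big(2\min\{T^{3/2},NT^{-1/2}\}+1\big)\le54\chi N^{3/4}.
$$

Hence (17) holds with $\rho=\chi^{1/3}N^{1/4}$.

(b) Let $\sigma_0>2$ be the common standard deviation. From $V^*\le1$ we get $\sigma_0\le\sqrt N$. From $G^*\gamma^*=\mathbf 1$, (14), and (15), we get $\sigma_0\le2T$. Hence (16) gives

$$
\sigma_0^2M/T\le2\sqrt2\,\sigma_0^{3/2}+1\le4N^{3/4}.
$$

Give every agent the gain $\gamma_0=\chi/(\rho T)$. Then $X\le\rho$ by (9). Since $\|G^*e_n\|_2^2\le MT$, inequality (7) gives

$$
V\le1+\gamma_0\sigma_0\sqrt{MT}\le1+2\chi N^{3/8}/\rho .
$$

Take $\rho=\chi^{1/2}N^{3/16}$.

(c), (d) Identify the agents with a box in $\mathbb Z^\kappa$, where $\kappa\in\{1,2\}$. Set

$$
\nu=\min\{N,(10\sqrt T)^\kappa\},\qquad\theta_0=\chi\nu/T .
$$

Let $u=G_{\theta_0\mu}w$ attain its maximum $U$ at Agent $n$. Define

$$
\psi_m=\|m-n\|_2^2,\qquad \varphi_m=\Big(1-\frac{\|m-n\|_2}{4\sqrt T}\Big)_+ .
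$$

At most $\nu$ entries of $\varphi$ are nonzero.

We have $-L\psi\le d$. Indeed, the linear terms of opposite steps cancel, and an inward step from a face of the box has a nonpositive linear term. Thus $[H^*\psi]_n=[\psi-G^*L\psi]_n\le T$. By Cauchy–Schwarz, $[H^*(\mathbf 1-\varphi)]_n\le1/4$. Splitting $u=u\varphi+u(\mathbf 1-\varphi)$ in (13) gives

$$
U\le1+\|u\varphi\|_\mu+U/4 . \tag{18}
$$

Next, take the inner product of $Lu+\theta_0\mu u=w$ with $u\varphi^2$. On each link, use the standard cutoff identity

$$
(u_i-u_j)(u_i\varphi_i^2-u_j\varphi_j^2)=(u_i\varphi_i-u_j\varphi_j)^2-u_iu_j(\varphi_i-\varphi_j)^2 .
$$

At most $\chi\nu$ links meet the support of $\varphi$, so

$$
\theta_0\|u\varphi\|_\mu^2\le\frac{\chi\nu}{T}\Big(U+\frac{U^2}{16}\Big).
$$

Hence $\|u\varphi\|_\mu\le2+U/4$, and (18) gives $U\le6$.

On a line, the first bound in (16) gives $\theta_0M\le21\chi$. On a square grid, the second gives $\theta_0M\le\chi(1+100R)$.

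Opposite corners of any subsquare have resistance $O(\log N)$ [15, Ch. 9]. Any two agents are connected, through the main diagonal, by at most three such corner pairs and two links. Thus $R=O(\log N)$. In both cases, (17) holds with the claimed $\rho$. ∎

### Proof of Theorem 2

By Lemma 1, it suffices to compare $\max\{V,X\}$.

*Good gains for Networks A and B:* Set $\gamma^*=\ell^{-2}$ on the core and $\gamma^*=0$ on the tail. Let $G_c=(L_c+\ell^{-2}I)^{-1}$. The core block of $H^*$ is $\ell^{-2}G_c$, its tail columns vanish, and every tail row equals the row of Agent $a$. The spectral gap gives

$$
(V^*)^2=\max_n[G_c^2]_{nn}\le101,\qquad \max_{n,m}[G_c]_{nm}\le\ell^{-2}+10 .
$$

Let $u=G^*w$. Summing its equations over the tail shows that, on the core,

$$
u=G_c(3\delta\mathbf 1+2\ell\delta e_a)\le\big(3+O(1/\ell)\big)\mathbf 1 .
$$

From Agent $a$ to Agent 1, $u$ increases by $\delta\sum_{j=1}^\ell(2j-1)=1$. Hence $V^*$ and $X^*$ are $O(1)$. By continuity, this remains true for sufficiently small positive gains on the tail.

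(a) Every connected spanning subgraph contains the tail and satisfies $\mathbf 1^\top w\ge2\ell^2$. Since $\mathbf 1^\top\mu\le2$, (9) gives $X(\theta\mu)\ge\ell^2/\theta$.

Apply (10) at Agent 1, with $f_j=1-(j-1)/\ell$ on the tail and $f=0$ on the core. Here $f^\top Lf=1/\ell$, and the tail gains sum to at most $2\theta/\ell^2$. Thus

$$
V(\theta\mu)\ge\sigma_1H_{11}\ge\frac{\ell\theta}{\ell+2\theta}. \tag{19}
$$

If $\theta\le\ell$, then $X\ge\ell$. Otherwise, $V\ge\ell/3$.

(b) Write the common gain as $t/\ell^2$. On every connected spanning subgraph, (9) gives $X\ge1/t$.

Let $h_j\in[0,1]$ be the total weight that row $j$ of $H$ gives to the core, and label Agent $a$ as $\ell+1$. On the tail, $(Lh)_j=-(t/\ell^2)h_j$. Summing from the free end shows that $h$ is nondecreasing and that

$$
h_{j+1}-h_j=\frac t{\ell^2}\sum_{i\le j}h_i\ge\frac{tj}{\ell^2}h_1 .
$$

Therefore $1\ge h_1(1+t/2)$. The first row of $H$ thus gives weight at least $t/(2+t)$ to the $\ell$ tail sensors. By Cauchy–Schwarz, $V\ge\ell^{3/2}t/(2+t)$. If $t\le\ell^{-3/4}$, then $X\ge\ell^{3/4}$. Otherwise, $V\ge\ell^{3/4}/3$.

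(c) Let $\delta_{nm}=1/N$ and $\rho=(\log N)^{1/3}$. Give a corner $o$ the standard deviation $\rho$, and give all other agents $\sqrt N$.

Consider first the homogeneous gains $\gamma^*_n=1/N$, for which $X^*\le4$. The grid has an orthonormal cosine eigenbasis with squared entries at most $4/N$. Its eigenvalues satisfy $\lambda_{ij}\ge4(i^2+j^2)/N$. Hence

$$
(V^*)^2\le N\max_n[(H^*)^2]_{nn}\le4\sum_{i,j\ge0}\big(1+4i^2+4j^2\big)^{-2}=O(1).
$$

For $\gamma=\theta\mu$, (9) gives $X\ge1/\theta$. We may therefore assume $\theta\ge1/\rho$. Let

$$
f_m=\Big(1-\frac{4\log(1+\|m-o\|_\infty)}{\log N}\Big)_+ .
$$

Its support has at most $\sqrt N$ agents. There are $2j$ links between the layers at distances $j-1$ and $j$ from $o$. Across each of them, $f$ changes by at most $4/(j\log N)$. Thus $f^\top Lf=O(\rho^{-3})$, and (10) gives

$$
H_{oo}\ge\frac{\theta\rho^{-2}}{\theta\rho^{-2}+\theta N^{-1/2}+O(\rho^{-3})}=\Omega(1).
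$$

Hence $V=\Omega(\rho)$.

(d) Let $\rho$ be a large power of two. Take $\sigma=(1,1,\rho)$, $\delta_{12}=\rho^3$, and $\delta_{23}=1$, so that $\chi=\rho^3+1$. The gains $(t,t,0)$ have $V\le1$, and $X\to1$ as $t\to\infty$.

For $\gamma=\theta\mu$, (9) and (10) give $X\ge2\rho^3/(3\theta)$ and $V\ge\rho\theta/(\rho^2+\theta)$. Separating the cases $\theta\le\rho^2$ and $\theta>\rho^2$ gives $\max\{V,X\}\ge\rho/2$. ∎

### Proof of Theorem 3

The good gains in the previous proof have $E_{\rm tot}=O(1)$ by Lemma 1. Using them in (5) gives $X(\theta\mu)=O(1+\ell^2/\theta)$. Fix an absolute constant $C_0\ge1$ such that $X(\theta\mu)\le\ell/6$ whenever $\theta\ge C_0\ell$ and $\ell$ is large. In this range, (19) and Lemma 1 give $E_{\rm tot}\ge V-X\ge\ell/6$.

Assume from now on that $\theta\le C_0\ell$. Let $\Delta=2\ell^{-2}$ be the quantizer step. After a translation by a multiple of $\Delta$, we may assume $|p^\star|\le\Delta/2$. Put

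$$
y_n=\tilde p_n/\Delta,\qquad x_n[k]=\hat p_n[k]/\Delta,\qquad Z=\lfloor\ell^3/(20C_0)\rfloor .
$$

*Barriers:* Call $z\in\mathbb Z^N$ a barrier if $z\ge-Z\mathbf 1$ and

$$
(Lz)_n+d_n/2\ge\gamma_n(y_n+Z)\quad\text{for all }n. \tag{20}
$$

Since $\gamma_n>0$, a barrier satisfies

$$
\sum_{m\sim n}z_m+\gamma_ny_n<(d_n+\gamma_n)\big(z_n+\tfrac12\big).
$$

Suppose that $x[k]<z+\frac12\mathbf 1$ at $\tau_{\max}+1$ consecutive times. The messages from Agent $m$ in the next update are then at most $\Delta z_m$. By (1) and Assumption 1, the inequality $x[k]<z+\frac12\mathbf 1$ persists forever.

*An event of constant probability:* For each core agent, define

$$
\xi_n=\gamma_nv_n/\Delta,\qquad h_n=\lfloor7/5-\xi_n\rfloor .
$$

The $\xi_n$ are independent centered Gaussians with standard deviation $\theta/2$.

The sum $\lfloor7/5-\xi\rfloor+\lfloor7/5+\xi\rfloor$ equals 1 when $\xi\in\mathbb Z+(2/5,3/5)$, and equals 2 otherwise. The density of $|\xi_n|$ is decreasing. For each integer $j\ge0$, the interval $(j+2/5,j+3/5)$ therefore carries at most one third of the mass of $(j,j+3/5)$. By symmetry, $\mathbb Eh_n\ge5/6$. Moreover, ${\rm Var}(h_n)=O(\ell^2)$. Chebyshev's inequality gives

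$$
\sum_{n\in{\rm core}}h_n\ge\ell^4/2+1 \tag{21}
$$

with probability $1-O(\ell^{-2})$.

Let $\mathcal A$ be the event that (21) holds, $v_1\le-\sigma_1$, $v_2\le-\sigma_2$, and $|v_n|\le\sqrt\ell\,\sigma_n$ for all other agents. The two one-sided conditions have joint probability greater than $1/40$. Hence $\Pr(\mathcal A)\ge1/50$ for large $\ell$, uniformly in $\theta$. We work on $\mathcal A$.

*Existence of a barrier:* We use [11, Theorem 1.9(1)]. On a connected graph with $N_0$ vertices, $M_0$ edges, and Laplacian $L_0$, every integer vector $h$ with $\mathbf 1^\top h\ge M_0-N_0+1$ admits an integer vector $z$ with $h+L_0z\ge0$.

For the core, the hypothesis is exactly (21). Take the resulting $z$ and add a constant so that its minimum is $-Z$. Extend it to the tail by the constant value $z_a$.

On the core, $\gamma_n\le C_0\ell^{-3}$, so $\gamma_n(y_n+Z)\le\xi_n+1/10$. Also,

$$
(Lz)_n+d_n/2\ge-h_n+3/2\ge\xi_n+1/10 .
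$$

Thus (20) holds on the core.

On the tail, $Lz=0$. For Agents 1 and 2, we have $y_n+Z\le0$. For the other tail agents, $\gamma_n\le C_0\ell^{-7}$ and $|y_n+Z|=O(\ell^{13/2})$. Thus (20) holds on the tail for large $\ell$, and $z$ is a barrier.

*Height of the barrier:* On the core, let $f=z+Z\mathbf 1\ge0$, and choose $o$ with $f_o=0$. For large $\ell$, we have $-L_cf\le h\le\ell^2\mathbf 1$. Since $e^{-tL_c}$ is stochastic, integration in $t$ gives $[e^{-tL_c}f]_o\le t\ell^2$.

At $t=10\ln(2\ell^4)$, the spectral gap makes every entry of $e^{-tL_c}$ at least $1/(2\ell^4)$. The core average of $f$ is therefore $O(\ell^2\log\ell)$. Consequently, the core average of $z$ is $-(1-o(1))Z$.

*Entry below the barrier:* Since $\Delta(Z+1/2)\le\ell$, it suffices to find $\tau_{\max}+1$ consecutive times at which all estimates are at most $p^\star-\ell$. Under (i), the initial history provides them.

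Under (ii), put $J=\tau_{\max}+\lceil1/\alpha\rceil$ and $K=NJ$. Since $d_a=4$, we have $\alpha\le1/4$, so $\alpha K\le N(\tau_{\max}+2)$. For large $\ell$, all $\gamma_n\le1$.

In the lossless recursion, each estimate is a convex combination of the measurements. Let $\pi_n[k]$ be the weight of $\tilde p_2$ in the estimate of Agent $n$. For $0\le k\le K$,

$$
\pi_2[k]\ge(1-3\alpha)^k\ge e^{-6\alpha K}.
$$

Suppose that $\pi_m\ge\omega$ on $[k_0,K]$ and that $n\sim m$. For $k_0+\tau_{\max}\le k\le K$,

$$
\pi_n[k+1]\ge\big(1-\alpha(d_n+\gamma_n)\big)\pi_n[k]+\alpha\omega .
$$

Since $1\le d_n+\gamma_n\le5$, it follows that $\pi_n\ge(1-e^{-1})\omega/5\ge\omega/10$ on $[k_0+J,K]$. Iterating along paths from Agent 2 gives

$$
\pi_n[k]\ge\omega_0:=10^{-N}e^{-6N(\tau_{\max}+2)}\quad\text{for all }n\text{ and }K-J\le k\le K .
$$

Each update adds a quantization error of at most $4\alpha\delta$. Up to time $K$, the quantized and lossless estimates thus differ by at most $4\alpha\delta K$. On $\mathcal A$, for $K-J\le k\le K$,

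$$
\hat p_n[k]-p^\star\le-\omega_0\sigma_2+\ell^{9/2}+4\delta N(\tau_{\max}+2).
$$

This is at most $-\ell$ once $\sigma_2$ exceeds a threshold that depends only on $\ell$ and $\tau_{\max}$.

*Lower bound:* In both cases, on $\mathcal A$ and after a deterministic time, the core average of the estimates is at most $p^\star-\Delta Z/2$. Here $\Delta Z/2=\Omega(\ell)$. By Jensen's inequality and $\Pr(\mathcal A)\ge1/50$, the core average of $\mathbb E(\hat p_n[k]-p^\star)^2$ is $\Omega(\ell^2)$ at all later times. Hence $E_{\rm tot}=\Omega(\ell)$. ∎

### Proof of Lemma 3

Let $f\ge0$ and $u=G_{\gamma'}f\ge0$. Since $Lg=e_n-\gamma g$,

$$
g^\top f=g^\top Lu+g^\top(\gamma'u)=u_n-g^\top(\gamma u)+g^\top(\gamma'u)\le\|u\|_\infty(1+g^\top\gamma').
$$

Taking $f=\gamma'\sigma s$ and using (11) gives the first inequality in (8). Taking $f=w$ gives the second.

For the last statement, apply (8) to each $\gamma^i$, replace $V(\gamma^i)$ and $X(\gamma^i)$ by their maxima over $i$, and average. Since $g^\top\gamma=1$, the factor on the right averages to 2. Then maximize over $n$ and $s$. ∎

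### Proof of Theorem 4

By Lemma 3, every cut retains all gain vectors in $\mathcal K$ with $V\le\bar V$ and $X\le\bar X$. At the center $\gamma$, the cuts in Steps 2 and 3 read $V(\gamma)\le2\bar V$ and $X(\gamma)\le2\bar X$. The center therefore violates them. Each ellipsoid step multiplies the volume by at most $e^{-1/(2N+2)}$ [14].

Let $\gamma^*\in\mathcal K$ be a gain vector with $F^*:=F(\gamma^*)\le F(\bar\gamma)$. By the basic identities, $1/(\Lambda\sqrt N)\le F^*\le2\Lambda^2$. Consider the box of vectors

$$
\gamma'=(1-\eta')\gamma^*+\zeta,\qquad0\le\zeta_m\le\eta'\min\{\bar\gamma_m,\,w_m/\sigma_m\}. \tag{22}
$$

It lies in $\mathcal K$, and its volume is at least $(\eta'\Lambda^{-3})^N{\rm vol}(\mathcal K)$.

For a unit vector $s\ge0$, we have $\gamma'\sigma s\le(1-\eta')\gamma^*\sigma s+\eta'w$. By (11), and by (12) with $\rho=1/(1-\eta')$,

$$
V(\gamma')\le V^*+2\eta'F^*,\qquad X(\gamma')\le X^*+2\eta'F^* .
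$$

One of the target pairs is obtained by rounding these two bounds up to powers of $1+\eta'$. For that pair, every ellipsoid contains the box (22). The first ellipsoid has volume at most $N^{N/2}{\rm vol}(\mathcal K)$. A vector must therefore be recorded within $O(N^2\log(N\Lambda/\eta))$ steps. It satisfies

$$
F\le2(\bar V+\bar X)\le2(1+\eta')(1+4\eta')F^*\le(2+\eta)F^* .
$$

Recorded vectors lie in the interior of $\mathcal K$ and are thus admissible. Taking the infimum over $\gamma^*$ completes the proof. ∎

### Proof of Corollary 1

Allow real resolutions $b$. Raise the upper end of their interval and every budget by $1/2$. Run Algorithm 1 in the variables $(\gamma,b)$, with these linear constraints added to Step 1 and the step limit adjusted to the larger dimension. Step 2 is unchanged.

Lemma 3 holds for every load vector, and $g$ does not depend on the loads. Step 3 may therefore use the constraint

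$$
g^\top w(b')\le\bar X(1+g^\top\gamma').
$$

This constraint is convex in $(\gamma',b')$, because $g\ge0$ and $2^{-b'}$ is convex. Its linearization at the center is a valid cut that the center violates.

For a feasible competitor $(\gamma^*,b^*)$, take the product of the box (22) with the intervals $[b_{nm}^*,\,b_{nm}^*+N^{-2}]$. This product satisfies the relaxed constraints, and its loads are at most $w(b^*)$. The volume argument of Theorem 4 gives a relaxed solution with $F\le(2+\eta/2)F^*$ in polynomial time.

Finally, round all resolutions down. They remain in the allowed interval. Each constrained sum is now an integer that exceeds its integer budget by at most $1/2$, so the original budgets hold. Rounding leaves $V$ unchanged and at most doubles $X$. Hence $F\le(4+\eta)F^*$. ∎

## References

[1] M. Barzegaran and H. Jafarkhani, "Joint estimation and network configuration in multi-agent systems," arXiv:2610.40826, 2026.

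[2] S. Kar, J. M. F. Moura, and K. Ramanan, "Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] L. Xiao, S. Boyd, and S. Lall, "A scheme for robust distributed sensor fusion based on average consensus," in *Proc. IPSN*, 2005.

[4] Y. Tian, L. Wang, and F. Bullo, "How social influence affects the wisdom of crowds in influence networks," arXiv:2204.13610, 2022.

[5] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, vol. 19, 2009.

[6] F. Ceragioli and P. Frasca, "Consensus and disagreement: The role of quantized behaviors in opinion dynamics," *SIAM J. Control Optim.*, vol. 56, 2018.

[7] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, 1990.

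[8] R. Abebe, J. Kleinberg, D. Parkes, and C. E. Tsourakakis, "Opinion dynamics with varying susceptibility to persuasion," in *Proc. KDD*, 2018.

[9] D. Ristache, F. Spaeh, and C. E. Tsourakakis, "Wiser than the wisest of crowds: The Asch effect revisited under Friedkin–Johnsen opinion dynamics," arXiv:2406.07805, 2024.

[10] M. Yang, M. Coutino, G. Leus, and E. Isufi, "Node-adaptive regularization for graph signal reconstruction," arXiv:2010.13413, 2020.

[11] M. Baker and S. Norine, "Riemann–Roch and Abel–Jacobi theory on a finite graph," *Adv. Math.*, vol. 215, 2007.

[12] O. Narayan and A. A. Middleton, "Avalanches and the renormalization group for pinned charge-density waves," *Phys. Rev. B*, vol. 49, 1994.

[13] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[14] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

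[15] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.
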